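# Federated Learning With Hybrid Local and Centralized Training: The Price and the Gain of Centralization for Convex Losses With a Common Minimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning (FL), some client-devices (CDs) hand their data to the server, which trains one model on the pooled data and averages it with the models of the other CDs. We ask how much this pooling can slow the training down, and when it is guaranteed to help. We consider smooth convex losses with a common minimizer. First, enlarging the pool retains at least one quarter of the worst-case progress per round, also under multiplicative gradient noise, and the constant $1/4$ is optimal. Second, with exact gradients, the price in rounds is unbounded. Fully centralized training can need $\Omega(\log(1/\varepsilon))$ times as many rounds to reach accuracy $\varepsilon$ as conventional FL needs to reach $\varepsilon/2$, and no enlargement of the pool costs more than this order. Third, consider $K$ CDs of equal size, exact gradients, $m$ local iterations and a global loss with condition number $\kappa$. Pooling $s$ fresh random CDs in each round improves the guaranteed rate by a factor of order $1+(s/K)\min\{s,m,\kappa\}$. When $s\le K/2$ and $\kappa\ge4$ divides $K$, no selection rule has a better worst-case order, and a fixed selection may gain nothing.**

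***Index Terms*—Federated learning, hybrid local and centralized training, client selection, convergence rate, Moreau envelope.**

## I. Introduction

Federated learning (FL) trains a shared model by averaging models that client-devices (CDs) compute on their own data [2]. Huang *et al.* [1] proposed a hybrid framework for wireless networks in which privacy-insensitive CDs may upload their data instead. The server pools these data, trains on them for the same number of iterations as a CD, and enters the average with the combined weight of the pooled CDs.

The choice of the pool affects both the duration of a round and the number of rounds. In [1], the second effect is assessed through an upper bound on the training loss. Its numerical evaluation and the accompanying experiments both favor larger pools. However, comparing two upper bounds does not compare two training processes. This leaves two issues open.

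- *Price of centralization:* Can moving more CDs into the pool make the training slower on the same data, and by how much?
- *Gain of centralization:* How many CDs must be pooled before a speedup is guaranteed, and does it matter that the pool is fixed in advance?

We settle both issues for smooth convex losses with a common minimizer, which is the usual model of overparameterized learning. Our contributions are as follows.

- *Price per round:* We determine the worst-case contraction factor of every instance through a single quantity, up to a factor of two on each side. Consequently, enlarging the pool divides the progress per round by at most 4. We show that 4 cannot be lowered. The result allows multiplicative gradient noise.
- *Price in rounds:* With exact gradients, enlarging the pool multiplies the number of rounds by at most $O(\log(1/\varepsilon))$, up to a factor of two in the accuracy $\varepsilon$. This order is attained with two CDs, where conventional FL beats fully centralized training.
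- *Guaranteed gain:* For equal datasets and exact gradients, we find the worst-case order of the speedup from pooling $s$ of $K$ CDs per round. In the range covered by our lower bound, a growing speedup requires $s\gg\sqrt K$ and a pool that changes over time.
- *Gradient-corrected training:* For the variant analyzed in [1, Appendix A], with strongly convex losses, exact gradients and a small correction parameter, conventional FL with that parameter doubled achieves at least a quarter of the loss decrease of any hybrid selection.

Section II reviews earlier work, and Section III gives the model. Sections IV and V analyze the price and the gain, respectively. Section VI concludes the paper. The proofs are in the appendices.

## II. Related Studies

The studies closest to this paper fall into three groups.

- *Hybrid and hierarchical FL:* Besides [1], Elbir *et al.* [3] let resource-limited CDs upload their datasets, and Augenstein *et al.* [4] combined a federated and a centralized objective. In [5], the authors showed that the convergence bound of hierarchical training lies between two bounds for single-level training. These guarantees are upper bounds, so they do not limit the ratio between the actual speeds of two selections.
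- *Local training with a common minimizer:* Qin *et al.* [6] derived rates for local stochastic gradient descent in this regime, and Novoselov *et al.* [7] studied its minimax complexity. For quadratic losses, Charles and Konečný [8] described local training exactly by a surrogate loss. In [9], [10], the authors analyzed CDs that take proximal steps, using an average of Moreau envelopes. We use the same average, and show that it also governs CDs that take gradient steps, from both sides and beyond quadratics.
- *Geometry and stability of gradient descent:* Baillon [11] constructed convex gradient flows that turn around a minimizer while hardly approaching it. Our example for the constant 4 builds on this idea. Our bound for random pools adapts the leave-one-out stability argument of Lei and Ying [12]. A related minibatch speedup for proximal methods appears in [13].

To our knowledge, no earlier work gives sharp bounds on how the speed of hybrid training changes with the pool for general smooth convex losses.

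## III. System Model and Problem Formulation

### A. Hybrid Training Process

Let $\mathcal K=\{1,\dots,K\}$. CD $k$ has $D_k$ samples, weight $w_k=D_k/\sum_lD_l$ and loss $F_k:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_kw_kF_k$.

A *selection* is the set $\mathcal S\subseteq\mathcal K$ of CDs that use centralized training. Its *nodes* are the CDs outside $\mathcal S$ and, if $\mathcal S\ne\varnothing$, the server. The server is node $0$, with

$$w_0=\sum_{k\in\mathcal S}w_k,\qquad F_0=\frac1{w_0}\sum_{k\in\mathcal S}w_kF_k .$$

Thus $\mathcal S=\varnothing$ is conventional FL, and $\mathcal S=\mathcal K$ is fully centralized training.

In one round, each node $j$ starts from the global model $g$ and takes $m$ stochastic gradient steps with learning rate $\delta$. The resulting models are averaged:

$$y_j^0=g,\qquad y_j^{i+1}=y_j^i-\delta\tilde\nabla F_j(y_j^i),\qquad g^+=\sum_jw_jy_j^m. \tag{1}$$

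We write $t=m\delta$, and $g^n$ denotes the global model after $n$ rounds.

### B. Assumptions

*Assumption 1:* Each $F_k$ is convex and $L$-smooth, i.e., its gradient is $L$-Lipschitz.

*Assumption 2:* The losses have a common minimizer.

Assumption 2 is the case $\Gamma=0$ of the heterogeneity measure in [1]. We normalize $\min F_k=0$. Let $\mathcal X\ne\mathbb R^d$ be the set of common minimizers, and let $\operatorname{dist}(g)$ be the distance from $g$ to $\mathcal X$.

*Assumption 3:* Given the past, $\tilde\nabla F_j(y)$ is unbiased and $\mathbb E\|\tilde\nabla F_j(y)\|^2\le\nu\|\nabla F_j(y)\|^2$. The learning rate satisfies $\delta\le1/(\nu L)$.

This is the multiplicative part of the noise model in [1]. The case $\nu=1$ is that of *exact gradients*. Assumptions 1–3 are in force unless we say otherwise.

We use the following standard facts [14, Theorem 2.1.5]. If $f$ is convex and $L$-smooth with $f(y^*)=\min f=0$, then

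$$\|\nabla f(y)\|^2\le2Lf(y),\qquad \langle\nabla f(y),y-y^*\rangle\ge f(y)+\frac{\|\nabla f(y)\|^2}{2L}. \tag{2}$$

Moreover, an exact gradient step with $\delta\le1/L$ is nonexpansive.

### C. Problem Formulation

We measure the speed of a selection in two ways. The first is the *contraction factor*

$$\rho(\mathcal S)=\sup_{g\notin\mathcal X}\frac{\sqrt{\mathbb E\operatorname{dist}(g^+)^2}}{\operatorname{dist}(g)}.$$

We call $1-\rho(\mathcal S)$ the *progress per round*. The second, for exact gradients, is the *number of rounds*

$$N_{\mathcal S}(\varepsilon)=\min\{n:\operatorname{dist}(g^n)\le\varepsilon\text{ whenever }\operatorname{dist}(g^0)\le1\}.$$

Both refer to one fixed set of losses. Our problem is to compare them for $\mathcal S\subseteq\mathcal S'$ under the same $m$ and $\delta$.

## IV. Price of Centralized Training

### A. Envelope of a Selection

The map (1) has no closed form, so we compare it with the envelope

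$$V_{\mathcal S}(z)=\sum_jw_j\min_y\Big\{tF_j(y)+\frac12\|y-z\|^2\Big\},$$

where $j$ runs over the nodes of $\mathcal S$.

*Lemma 1:* The following hold for all $g$ and $z$.

(i) If $\mathcal S\subseteq\mathcal S'$, then $0\le V_{\mathcal S}(z)\le V_{\mathcal S'}(z)\le\frac12\operatorname{dist}(z)^2$.

(ii) $\langle g-\mathbb Eg^+,z-g\rangle\le V_{\mathcal S}(z)$.

(iii) There is a random variable $Z\ge0$, not depending on $z$, with $\mathbb EZ\le\operatorname{dist}(g)^2$ and

$$2V_{\mathcal S}(z)\le Z-\operatorname{dist}(g^+)^2+\|z-g^+\|^2 .$$

(iv) With exact gradients, $\|g-g^+\|^2\le8V_{\mathcal S}(g)$.

*Proof:* See Appendix A. ■

### B. Price in the Progress per Round

Define $\alpha(\mathcal S)=\inf_{z\notin\mathcal X}2V_{\mathcal S}(z)/\operatorname{dist}(z)^2\in[0,1]$.

*Theorem 1:* Every selection satisfies

$$1-2\alpha(\mathcal S)\le\rho(\mathcal S)\le\sqrt{1-\alpha(\mathcal S)}. \tag{3}$$

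Consequently, for $\mathcal S\subseteq\mathcal S'$,

$$\rho(\mathcal S')\le\sqrt{\frac{1+\rho(\mathcal S)}2},\qquad 1-\rho(\mathcal S')\ge\frac{1-\rho(\mathcal S)}4. \tag{4}$$

The constant 4 cannot be replaced by a smaller one, even for $K=d=3$, strongly convex losses and exact gradients.

*Proof:* See Appendix B. ■

The first inequality in (4) is a half-angle law: if $\rho(\mathcal S)=\cos\theta$, then $\rho(\mathcal S')\le\cos(\theta/2)$. The extremal instance has a similar geometry. Training alone, one CD travels around its set of minimizers and nearly reflects the global model. A second, small CD makes the pool stop on the axis of that reflection.

### C. Price in the Number of Rounds

Theorem 1 compares the slowest single rounds of two selections. A selection might, however, be that slow for a short time only. The next theorem shows that pooling can turn one slow phase into logarithmically many.

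*Theorem 2:* Suppose that the gradients are exact.

(a) For $\mathcal S\subseteq\mathcal S'$ and $0<\varepsilon<1$,

$$N_{\mathcal S'}(\varepsilon)\le\big\lceil40\,N_{\mathcal S}(\varepsilon/2)\log_2(1/\varepsilon)\big\rceil .$$

(b) Let $J$ and $d$ be positive integers, and let $\varepsilon=4^{-d-1}$. There are two CDs with strongly convex losses on $\mathbb R^d$, and a value of $m$, such that with $\delta=1/L$,

$$N_\varnothing(\varepsilon/2)\le3J,\qquad N_{\mathcal K}(\varepsilon)>dJ/4 .$$

*Proof:* See Appendix C. ■

The ratio in (b) exceeds $(\log_4(1/\varepsilon)-1)/12$. Since $J$ is arbitrary, the loss is multiplicative rather than additive. In this instance the large CD corrects $d$ coordinates of different scales in parallel. The small CD hardly affects the federated average, but inside the pool it forces the coordinates to be corrected one after another.

*Remark 1:* Assumption 2 cannot be dropped. For $0<\gamma<1$, take two equal CDs with

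$$F_\pm(y)=\frac\gamma2y^2+\frac{1-\gamma}2(|y|-1)_+^2\pm2y,$$

and let $\delta=1$ and $m\ge2$. A local step maps $y$ to $(1-\gamma)\operatorname{clip}(y)\mp2$, where clipping is to $[-1,1]$. The two CDs therefore return $\mp(3-\gamma)$, and conventional FL reaches the minimizer $0$ of $F$ in one round. On $[-1,1]$, centralized training contracts only by $(1-\gamma)^m$, which tends to one as $\gamma\to0$.

## V. Gain of Centralized Training

### A. Changing and Fixed Selections

In this subsection the datasets have equal sizes, the gradients are exact, and $\delta=1/L$. We also assume

$$F(g)\ge\frac L{2\kappa}\operatorname{dist}(g)^2\quad\text{for all }g, \tag{5}$$

which holds when $F$ is $(L/\kappa)$-strongly convex. For a pool size $1\le s\le K$, define

$$\Lambda=1+\frac sK\min\{s,m,\kappa\}.$$

*Theorem 3:* (a) If each round uses an independent, uniformly random selection of size $s$, then

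$$\mathbb E\operatorname{dist}(g^n)^2\le\Big(1-\frac\Lambda{11\kappa}\Big)^n\operatorname{dist}(g^0)^2 .$$

(b) Let $\kappa\ge4$ be an integer dividing $K$, and let $s\le K/2$. There are quadratic losses on $\mathbb R^\kappa$ satisfying (5), and a point $g^0\notin\mathcal X$, such that every sequence of selections of size at most $s$ gives

$$\operatorname{dist}(g^n)^2\ge e^{-4n\Lambda/\kappa}\operatorname{dist}(g^0)^2 .$$

(c) Under the conditions of (b), there are quadratic losses satisfying (5), in a larger dimension, with $\rho(\mathcal S)=\rho(\varnothing)=1-1/\kappa$ for every $|\mathcal S|\le K/2$.

*Proof:* See Appendix D. ■

In the range of (b), the worst-case number of rounds is thus $\Theta((\kappa/\Lambda)\log(1/\varepsilon))$ as $\varepsilon\to0$. A scheduler that knows all the losses cannot improve this order.

For $s\le\min\{m,\kappa\}$, the speedup is $1+s^2/K$. One factor $s$ is the improvement of the server's model, and the factor $s/K$ is its weight in the average. Part (a) requires every CD to be willing to upload its data. Parts (b) and (c) concern the aggregation rule (1), not arbitrary algorithms.

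### B. Gradient-Corrected Training

The analysis in [1, Appendix A] uses the approximate Newton method of [15]. Node $j$ takes $m$ gradient steps from $v=0$ on

$$F_j(g+v)-\langle\nabla F_j(g)-\beta\nabla F(g),v\rangle,$$

and returns $g+v$. For $\gamma$-strongly convex losses, the sign condition $L-\gamma/\beta<0$ used there requires $\beta<\gamma/L$. In this small-$\beta$ regime the comparison of Section IV is reversed: it is the gain of pooling that is bounded.

Let $\Delta_{\mathcal S}(g,\beta)=F(g)-F(g^+)$ for this method.

*Proposition 1:* Let each $F_k$ be $L$-smooth and $\gamma$-strongly convex, with no common minimizer required. Let the gradients be exact, $\delta\le1/L$ and $0<\beta\le\gamma/(4L)$. For $\mathcal S\subseteq\mathcal S'$ and every $g$,

$$\Delta_{\mathcal S}(g,2\beta)\ge\tfrac14\Delta_{\mathcal S'}(g,\beta).$$

*Proof:* See Appendix E. ■

## VI. Conclusion

We have compared the selections of hybrid FL on the same data, for smooth convex losses with a common minimizer. The worst price of a larger pool is exactly 4 in the progress per round. With exact gradients, it is of order $\log(1/\varepsilon)$ in the number of rounds. Under the conditions of Theorem 3, a growing worst-case gain requires a changing pool of many more than $\sqrt K$ CDs.

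These are worst-case statements, and they do not conflict with the gains observed on particular datasets in [1]. Our extremal instances in Section IV use many local iterations and unbalanced datasets. The best constants for a fixed small $m$, and the effect of additive gradient noise, remain open.

## Appendix A: Proof of Lemma 1

The minimum of a weighted sum is at least the weighted sum of the minima. Hence merging nodes can only increase $V_{\mathcal S}$. Taking $y$ to be the projection of $z$ on $\mathcal X$ gives the upper bound in (i).

Now fix a node with loss $f$, iterates $y^i$ and output $Y=y^m$. Assumption 3 gives, for any fixed $y$ and conditionally on the past,

$$\mathbb E\|y^{i+1}-y\|^2\le\|y^i-y\|^2-2\delta\langle\nabla f(y^i),y^i-y\rangle+\frac\delta L\|\nabla f(y^i)\|^2 .$$

By convexity and the first inequality in (2), the right side is at most $\|y^i-y\|^2+2\delta f(y)$. Summing over $i$ gives

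$$\mathbb E\|Y-y\|^2\le\|g-y\|^2+2tf(y). \tag{6}$$

For $y=g^*\in\mathcal X$, the second inequality in (2) gives instead

$$\mathbb E\|y^{i+1}-g^*\|^2\le\|y^i-g^*\|^2-2\delta f(y^i). \tag{7}$$

Smoothness and $\delta\nu L\le1$ give $\mathbb Ef(y^{i+1})\le\mathbb Ef(y^i)$. Summing (7), we obtain

$$\mathbb E\big[\|Y-g^*\|^2+2tf(Y)\big]\le\|g-g^*\|^2. \tag{8}$$

For (ii), let $u=g-\mathbb EY$. By Jensen's inequality, (6) yields $tf(y)\ge\frac12\|u\|^2+\langle u,y-g\rangle$. Therefore

$$tf(y)+\tfrac12\|y-z\|^2\ge\langle u,z-g\rangle+\tfrac12\|u+y-z\|^2\ge\langle u,z-g\rangle .$$

Minimizing over $y$ and averaging over the nodes proves (ii).

For (iii), let $g^*$ be the projection of $g$ on $\mathcal X$, and set

$$Z=\sum_jw_j\big(2tF_j(y_j^m)+\|y_j^m-g^*\|^2\big).$$

By (8), $\mathbb EZ\le\operatorname{dist}(g)^2$. Using $y_j^m$ as the test point of node $j$ gives

$$2V_{\mathcal S}(z)\le\sum_jw_j\big(2tF_j(y_j^m)+\|y_j^m-z\|^2\big)=Z-\|g^+-g^*\|^2+\|z-g^+\|^2 .$$

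Since $\|g^+-g^*\|\ge\operatorname{dist}(g^+)$, this proves (iii).

For (iv), let $y$ minimize $tf(y)+\frac12\|y-g\|^2$, with minimum value $e$. Then $\|g-y\|^2\le2e$, and $\|Y-y\|^2\le2e$ by (6). Thus $\|Y-g\|^2\le8e$. Averaging and convexity of the squared norm prove (iv). ■

## Appendix B: Proof of Theorem 1

### 1) The bounds

Write $\alpha=\alpha(\mathcal S)$ and $\rho=\rho(\mathcal S)$.

Let $z\notin\mathcal X$ have projection $z^*$ on $\mathcal X$. Put $g=(z+z^*)/2$ and $r=\operatorname{dist}(g)=\operatorname{dist}(z)/2$. Then $z-g=g-z^*=re$ for a unit vector $e$.

The set $\mathcal X$ lies in the half-space $\langle\,\cdot-z^*,e\rangle\le0$, so $\langle g^+-z^*,e\rangle\le\operatorname{dist}(g^+)$. Lemma 1(ii) now gives

$$V_{\mathcal S}(z)\ge r\big(r-\mathbb E\operatorname{dist}(g^+)\big)\ge r^2(1-\rho).$$

Hence $\alpha\ge(1-\rho)/2$, which is the left side of (3).

For the right side, take any $g$, and let $\pi$ be the projection of $g^+$ on $\mathcal X$. For $\lambda\ge1$, the point $z=\pi+\lambda(g^+-\pi)$ has $\operatorname{dist}(z)=\lambda\operatorname{dist}(g^+)$. Lemma 1(iii) gives

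$$\big(2\lambda-(1-\alpha)\lambda^2\big)\operatorname{dist}(g^+)^2\le Z .$$

Take $\lambda=1/(1-\alpha)$, or let $\lambda\to\infty$ if $\alpha=1$. Then $\operatorname{dist}(g^+)^2\le(1-\alpha)Z$, and taking expectations proves (3).

By Lemma 1(i), $\alpha(\mathcal S')\ge\alpha(\mathcal S)\ge(1-\rho(\mathcal S))/2$. Together with (3) and $\sqrt{1-x}\le1-x/2$, this gives (4).

### 2) A tool for the sharpness

From now on $L=\delta=1$.

*Lemma 2:* Let $C_1\supseteq\dots\supseteq C_l$ be closed convex cones with projections $P_1,\dots,P_l$. Let $0<\eta\le1/2$, $0<c\le1$, and

$$f(y)=\frac c2\sum_{i=1}^l\eta^i\|y-P_iy\|^2 .$$

For a unit vector $v$, all sufficiently late iterates of gradient descent on $f$ started at $v$ lie within $5l\sqrt\eta$ of $P_l\cdots P_1v$.

*Proof:* Put $a_i=c\eta^i$. The gradient step is $G=(1-\sum_ia_i)I+\sum_ia_iP_i$. It is nonexpansive and preserves the unit ball.

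Let $v_0=v$, $v_i=P_iv_{i-1}$ and $C_0=\mathbb R^d$. By nesting and convexity, $G$ preserves $C_{i-1}$. On the part of $C_{i-1}$ inside the unit ball, $G$ differs from the nonexpansive map $G_i=(1-a_i)I+a_iP_i$ by at most $\sum_{i'>i}a_{i'}\le2\eta a_i$. Moreover,

$$G_i^nv_{i-1}=v_i+(1-a_i)^n(v_{i-1}-v_i).$$

For $n_i=\lceil\eta^{-1/2}/a_i\rceil$, it follows that

$$\|G^{n_i}v_{i-1}-v_i\|\le e^{-1/\sqrt\eta}+4\sqrt\eta\le5\sqrt\eta .$$

These errors add up by nonexpansiveness. Since $Gv_l=v_l$, the claim holds for all $n\ge\sum_in_i$. ■

### 3) The extremal instance

Fix $\theta\in(0,\pi/2)$, a rational $\omega\in(0,1)$ and an integer $l\ge3$. In $\mathbb R^3$, let $v=\sin\theta\,e_1+\cos\theta\,e_3$. We use two nested families of cones.

- $C_i$ is the product of $\mathbb Re_3$ with the sector of polar angles $[i\pi/l,\pi]$ in the $(e_1,e_2)$-plane. The successive projections take $v$ to $v_l=-\cos^l(\pi/l)\sin\theta\,e_1+\cos\theta\,e_3$.
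- $C_i'$ is the sector generated by the vectors $\sin\varphi\,e_1+\cos\varphi\,e_3$ with $0\le\varphi\le(1-i/l)\theta$. The successive projections take $v$ to $v_l'=\cos^l(\theta/l)\,e_3$.

Let $F_1$ be the function of Lemma 2 for the cones $C_i$, with a constant $c$ chosen below. Let $F_2$ be that function for the cones $C'_i$, with constant $1$. CDs 1 and 2 have weights in the ratio $(1-\omega):\omega$, so their pooled loss is $(1-\omega)F_1+\omega F_2$.

By Lemma 2, some number $n'$ of steps on $\omega F_2$ brings $v$ within $5l\sqrt\eta$ of $v'_l$. Choose $c=\sqrt\eta/n'$. Since $\|\nabla F_1\|\le c$ on the unit ball, adding $(1-\omega)F_1$ changes the result of these steps by at most $\sqrt\eta$. The point $v'_l$ minimizes both losses, so later pooled iterates stay within $(5l+1)\sqrt\eta$ of it.

Take $m\ge n'$ large enough for Lemma 2 to apply also to $F_1$ and to $F_2$. Let $Q$ be the $(1-\omega,\omega)$-average of the local training maps of CDs 1 and 2. Let $Q'$ be the training map of their pool. Both maps are nonexpansive and positively homogeneous. Letting $\eta\to0$ and then $l\to\infty$ gives

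$$\langle Qv,v\rangle\to(1-\omega)\cos2\theta+\omega\cos\theta,\qquad\langle Q'v,v\rangle\to\cos\theta. \tag{9}$$

Give CDs 1 and 2 a total rational weight $p$. Add CD 3 with weight $1-p$, whose loss is half the squared distance to the ray $\mathbb R_+v$. Then $\mathcal X=\{0\}$. For $\mathcal S=\varnothing$,

$$g^+=(1-p)\langle g,v\rangle_+v+pQg ,$$

and for $\mathcal S'=\{1,2\}$ the same holds with $Q'$. We claim that, as $p\to0$,

$$\rho(\varnothing)=1-p\big(1-\langle Qv,v\rangle\big)+O(p^{3/2}). \tag{10}$$

The choice $g=v$ gives the lower bound in (10), and in particular $\rho(\varnothing)\ge1-2p$. Every unit vector $g$ has $\|g^+\|\le(1-p)\langle g,v\rangle_++p$. Hence a maximizing unit vector satisfies $\|g-v\|=O(\sqrt p)$, and for it

$$\|g^+\|\le\langle g^+,v\rangle+O(p^2)\le1-p+p\langle Qv,v\rangle+O(p^{3/2}).$$

This proves (10), and the same argument applies to $Q'$.

By (9) and (10), the ratio $(1-\rho(\varnothing))/(1-\rho(\mathcal S'))$ can be made arbitrarily close to

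$$\frac{(1-\omega)(1-\cos2\theta)}{1-\cos\theta}+\omega=2(1-\omega)(1+\cos\theta)+\omega .$$

This tends to $4$ as $\omega,\theta\to0$.

Finally, replace each $F_k$ by $(1-\gamma)F_k+\frac\gamma2\|y\|^2$. The losses become strongly convex. By homogeneity, both contraction factors are multiplied by $(1-\gamma)^m$, so a small $\gamma>0$ changes the ratio arbitrarily little. ■

## Appendix C: Proof of Theorem 2

### 1) Part (a)

We may assume that $N=N_{\mathcal S}(\varepsilon/2)$ is finite. Take $z$ with $\varepsilon<\operatorname{dist}(z)\le1$, and run selection $\mathcal S$ from $g^0=z$. Put $u_n=g^n-g^{n+1}$.

The round map is nonexpansive, so $\|u_n\|^2\le\|u_0\|^2\le8V_{\mathcal S}(z)$ by Lemma 1(iv). Lemma 1(ii) then gives

$$\|g^{n+1}-z\|^2=\|g^n-z\|^2+2\langle u_n,z-g^n\rangle+\|u_n\|^2\le\|g^n-z\|^2+10V_{\mathcal S}(z).$$

Since $\operatorname{dist}(g^N)\le\varepsilon/2$, we have $\|g^N-z\|\ge\operatorname{dist}(z)/2$. With $a=1/(20N)$, it follows that

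$$2V_{\mathcal S'}(z)\ge2V_{\mathcal S}(z)\ge a\operatorname{dist}(z)^2\quad\text{whenever }\varepsilon<\operatorname{dist}(z)\le1. \tag{11}$$

Now run $\mathcal S'$ from any point with $\operatorname{dist}(g^0)\le1$. Lemma 1(iii) with $z=g^+$ gives

$$\operatorname{dist}(g^{n+1})^2+2V_{\mathcal S'}(g^{n+1})\le\operatorname{dist}(g^n)^2 .$$

In particular, the distances do not increase. If $\operatorname{dist}(g^n)>\varepsilon$, then (11) applies to all the iterates so far, and

$$\varepsilon^2<(1+a)^{-n}\le2^{-an}.$$

Thus $n<40N\log_2(1/\varepsilon)$, which proves (a).

### 2) The instance for part (b)

Put $r_i=4^{-i}$, $M=8/\varepsilon$ and $\omega=\varepsilon/(48J)$. For $y\in\mathbb R^d$, write $u_i=y_i/r_i$ and $u_{d+1}=0$.

Define convex functions $\phi$ and $\zeta$ with $\phi(0)=\zeta(0)=0$ and $\phi$ even, by

$$\phi'(u)=\min\{Mu,1\}+M(u-1)_+\ \ (u\ge0),\qquad\zeta'(u)=\min\{4u_+,1\}.$$

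Set

$$\Phi(y)=\sum_{i=1}^dr_i^2\phi(u_i),\qquad\Psi(y)=\sum_{i=1}^dr_i^2\zeta\Big(u_i-\frac{u_{i+1}}8\Big).$$

The function $\Phi$ is $M$-smooth. Since $u_i-u_{i+1}/8=(y_i-y_{i+1}/2)/r_i$ for $i<d$, the function $\Psi$ is $9$-smooth, and hence also $M$-smooth.

Choose a multiple $m$ of 4 so large that $h=1/(mJ)$ satisfies $hM\le\omega$. The two CDs have weights $1-\omega$ and $\omega$, and losses

$$F_1=\frac h{1-\omega}\Phi,\qquad F_2=\frac h\omega\Psi .$$

Both losses are convex and $1$-smooth, and $\mathcal X=\{0\}$. We take $\delta=1$.

### 3) Conventional FL is fast

A local step of CD 1 maps $u_i$ to $u_i-h'\phi'(u_i)$, where $h\le h'\le1/M$. This step neither reverses the sign of $u_i$ nor increases $|u_i|$.

Start anywhere in the unit ball, so that $|u_i|\le4^d$. Each step multiplies $(|u_i|-1)_+$ by at most $1-hM$. After $mJ$ steps,

$$|u_i|\le1+e^{-M}4^d\le2 .$$

As long as $|u_i|\ge1/M$, each step lowers $|u_i|$ by at least $h$. After another $2mJ$ steps, $|u_i|\le1/M$. Thus $3J$ rounds of CD 1 alone give $\|y\|\le\varepsilon/8$.

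Both local training maps are nonexpansive and preserve the unit ball. On that ball, the federated average differs from the map of CD 1 by at most $2\omega$. Hence conventional FL satisfies

$$\|g^{3J}\|\le\varepsilon/8+6J\omega=\varepsilon/4 .$$

### 4) Centralized training is slow

The pooled loss is $h(\Phi+\Psi)$. Since $r_{i-1}^2=16r_i^2$, one step maps $u_i$ to $u_i-hb_i$, where

$$b_i=\phi'(u_i)+\zeta'\Big(u_i-\frac{u_{i+1}}8\Big)-2\zeta'\Big(u_{i-1}-\frac{u_i}8\Big).$$

The last term is absent for $i=1$. Start at $u_1=\dots=u_d=1$, which lies in the unit ball.

We first check that all $u_i$ remain at most $1$.

- If $1/2\le u_i\le1$, the first two terms of $b_i$ equal $1$. Thus $b_i\ge0$.
- If $u_i<1/2$, then $u_i-h\phi'(u_i)\le\max\{u_i,0\}$. The new value is at most $1/2+2h\le1$.

It follows that $b_i\le2$ at all times. Moreover, $b_i\le0$ whenever $u_{i-1}\ge1/2$, because the last term then equals $-2$.

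Let $q=1/(4h)=mJ/4$. We claim that $u_i\ge1/2$ during the first $iq$ steps. For $i=1$, this follows from $b_1\le2$. If the claim holds for $i-1$, then $u_i$ does not decrease during the first $(i-1)q$ steps. It loses at most $2hq=1/2$ in the next $q$ steps, which proves the claim.

Taking $i=d$, we obtain $\|g^n\|\ge r_d/2=2\varepsilon$ for all $n\le dJ/4$.

Both estimates have a margin of a factor two and involve finitely many steps. By continuity, they give (b) also after each $F_k$ is replaced by $(1-\gamma)F_k+\frac\gamma2\|y\|^2$ with $\gamma>0$ small enough. ■

## Appendix D: Proof of Theorem 3

We normalize $L=\delta=1$. Then (2) and (5) imply $\kappa\ge1$.

### 1) Part (a)

By (7), every exact step on a node loss $f$ satisfies

$$\operatorname{dist}(y^{i+1})^2\le\operatorname{dist}(y^i)^2-2f(y^i). \tag{12}$$

Keep only the first step of each node in (12), and use the convexity of $\operatorname{dist}^2$. For every selection, this gives

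$$\operatorname{dist}(g^+)^2\le\operatorname{dist}(g)^2-2F(g)\le(1-1/\kappa)\operatorname{dist}(g)^2. \tag{13}$$

We next bound the server's model. Let $\mathcal A$ be a uniform subset of $\mathcal K$ of size $s-1$, and let $\ell$ be an independent uniform CD. Put $k=\ell$ if $\ell\notin\mathcal A$, and otherwise draw $k$ uniformly outside $\mathcal A$. By symmetry, $\mathcal S=\mathcal A\cup\{k\}$ is uniform. Given $\mathcal S$, each of $k$ and $\ell$ is uniform on $\mathcal S$.

Let $y^i$ be the server's iterates. Let $\hat y^i$ be the iterates from $g$ on the loss $\frac1s\sum_{j\in\mathcal A}F_j$. Nonexpansiveness and (2) give

$$\|y^i-\hat y^i\|\le\frac1s\sum_{i'<i}\sqrt{2F_k(y^{i'})}.$$

Put $a_i=(2\mathbb EF_0(y^i))^{1/2}$ and $b_i=\frac1s\sum_{i'<i}a_{i'}$. By Minkowski's inequality, $(\mathbb E\|y^i-\hat y^i\|^2)^{1/2}\le b_i$.

The function $\sqrt{2F_\ell}$ is $1$-Lipschitz by (2), and $\ell$ is independent of $\hat y^i$. Therefore

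$$(2\mathbb EF(\hat y^i))^{1/2}=(2\mathbb EF_\ell(\hat y^i))^{1/2}\le a_i+b_i .$$

Using (5), we obtain

$$(\mathbb E\operatorname{dist}(y^i)^2)^{1/2}\le\sqrt\kappa\,(a_i+b_i)+b_i\le\sqrt\kappa\,(a_i+2b_i).$$

Let $\tau=\min\{s,m\}$ and $A=\sum_{i<\tau}a_i^2$. By the Cauchy–Schwarz inequality, $\sum_{i<\tau}b_i^2\le(\tau/s)^2A\le A$. Together with (12), this yields

$$\tau\,\mathbb E\operatorname{dist}(y^m)^2\le9\kappa A\le9\kappa\big(\operatorname{dist}(g)^2-\mathbb E\operatorname{dist}(y^m)^2\big).$$

Hence

$$\mathbb E\operatorname{dist}(y^m)^2\le\Big(1-\frac{\min\{\tau,\kappa\}}{10\kappa}\Big)\operatorname{dist}(g)^2 .$$

The server has weight $s/K$, and no other node increases the distance. Thus

$$\mathbb E\operatorname{dist}(g^+)^2\le\Big(1-\frac{\Lambda-1}{10\kappa}\Big)\operatorname{dist}(g)^2. \tag{14}$$

Averaging (13) and (14) with weights $1/11$ and $10/11$, and iterating over the rounds, proves (a).

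### 2) Parts (b) and (c)

Let $\mathcal F$ be a family of subsets of $\mathcal K$, each of size $K/\kappa$, in which every CD appears equally often. Use one coordinate $y_B$ for each $B\in\mathcal F$, and set

$$F_k(y)=\frac12\sum_{B\ni k}y_B^2 .$$

Then $F(y)=\|y\|^2/(2\kappa)$. A round with a selection of size $s'\le s$ multiplies $y_B$ by $1-q_B$, where

$$q_B=\frac{|B\setminus\mathcal S|}K+\frac{s'}K\Big(1-\Big(1-\frac{|B\cap\mathcal S|}{s'}\Big)^m\Big).$$

The second term is zero if $s'=0$. We have $1/\kappa\le q_B\le1/\kappa+s/K\le3/4$.

The mean of $|B\cap\mathcal S|$ over $\mathcal F$ is $s'/\kappa$. For integers $0\le j\le s'$,

$$1-(1-j/s')^m\le\min\{1,\,j,\,mj/s'\}.$$

Hence the mean of $q_B$ is at most $\Lambda/\kappa$.

For (b), take $\mathcal F$ to be a partition of $\mathcal K$, and start at the all-ones vector. Since $1-q\ge e^{-2q}$ on $[0,3/4]$, the geometric mean of the coordinates after $n$ rounds is at least $e^{-2n\Lambda/\kappa}$. The arithmetic–geometric mean inequality gives (b).

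For (c), let $\mathcal F$ contain all subsets of size $K/\kappa$. Every $\mathcal S$ with $|\mathcal S|\le K/2$ is disjoint from some $B$, for which $q_B=1/\kappa$. Thus $\rho(\mathcal S)=1-1/\kappa$. ■

## Appendix E: Proof of Proposition 1

Fix $g$. For node $j$, let

$$B_j(v)=F_j(g+v)-F_j(g)-\langle\nabla F_j(g),v\rangle\ge\frac\gamma2\|v\|^2 .$$

For a vector $a$, let $v_j(a)$ be the result of $m$ gradient steps from $0$ on $\Omega(v)=B_j(v)-\langle a,v\rangle$. The method with parameter $\beta$ uses $a=-\beta\nabla F(g)$. Define

$$W_j(a)=\max_z\Big\{\langle a,z\rangle-B_j(z)-\frac{\|z\|^2}{2t}\Big\}.$$

Smoothness and convexity give, for the iterates $v^i$ and every $z$,

$$\Omega(v^{i+1})\le\Omega(z)+\frac{\|v^i-z\|^2-\|v^{i+1}-z\|^2}{2\delta}. \tag{15}$$

Write $v=v_j(a)$. Taking $z=v^i$ in (15) shows that $\Omega(v^i)$ does not increase. Summing these inequalities and using the Cauchy–Schwarz inequality gives $-\Omega(v)\ge\|v\|^2/(2t)$.

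Summing (15) for a fixed $z$ gives $\Omega(v)\le\Omega(z)+\|z\|^2/(2t)$. Consequently,

$$W_j(a)\le-\Omega(v)\le\langle a,v\rangle\le\langle a,v\rangle-\Omega(v)-\frac{\|v\|^2}{2t}\le W_j(2a). \tag{16}$$

The maximum of a weighted sum is at most the weighted sum of the maxima. Thus merging nodes can only decrease $\sum_jw_jW_j(2a)$.

Let $\bar v'$ be the averaged update for $(\mathcal S',\beta)$, and let $\bar v$ be that for $(\mathcal S,2\beta)$. Apply (16) with $a$ to the nodes of $\mathcal S'$, and with $2a$ to the nodes of $\mathcal S$. This gives $\langle a,\bar v'\rangle\le\langle2a,\bar v\rangle$. Equivalently, $p'\le2p$, where $p=-\langle\nabla F(g),\bar v\rangle$ and $p'=-\langle\nabla F(g),\bar v'\rangle$.

By convexity, $\Delta_{\mathcal S'}(g,\beta)\le p'$. Since $\Omega$ does not increase, each node of $\mathcal S$ satisfies

$$\frac\gamma2\|v_j(2a)\|^2\le B_j(v_j(2a))\le\langle2a,v_j(2a)\rangle .$$

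Averaging gives $\frac L2\|\bar v\|^2\le(2\beta L/\gamma)\,p\le p/2$. By smoothness,

$$\Delta_{\mathcal S}(g,2\beta)\ge p-\frac L2\|\bar v\|^2\ge\frac p2\ge\frac{p'}4\ge\frac14\Delta_{\mathcal S'}(g,\beta).\qquad■$$
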